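# Semidefinite programming relaxations of nearly linear order that approximate the vector lifting bound for the graph partition problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We introduce a family of semidefinite programming relaxations for partitioning a graph on $n$ vertices into $k$ parts of given sizes. Each member is defined by a grouping of the parts. It dominates the matrix lifting relaxation of Sotirov [*INFORMS J. Comput.*, 26:16–30, 2014] and is dominated by the improved Wolkowicz–Zhao relaxation, whose matrix variable has order $kn+1$.

For all $k$, all part sizes and all real edge weights, a member of order $O(\varepsilon^{-1}n\log n)$ differs from the improved Wolkowicz–Zhao bound by at most $\varepsilon$ times the range of the objective over that relaxation. Among graph-independent groupings into consecutive sizes, the number of groups used is optimal in the worst case, up to a constant factor. For the maximization problem with nonnegative weights, order $O(n\varepsilon^{-1}\log\varepsilon^{-1})$ suffices to match the improved Wolkowicz–Zhao bound within a factor $1-\varepsilon$. If the parts have at most two distinct sizes, matrices of order $n$ give that bound exactly.

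**Keywords:** graph partition, semidefinite programming, matrix lifting, vector lifting, doubly nonnegative relaxation

## 1 Introduction

Let $G=(V,E)$ be a graph on $n$ vertices with real edge weights. Let $A$ be its weighted adjacency matrix and $L$ its Laplacian matrix. Given positive integers $m_1\ge\dots\ge m_k$ with sum $n$, the graph partition problem (GPP) asks for a partition of $V$ into parts of these sizes that minimizes the weight of the edges between different parts. Writing $u$ for an all-ones vector and $m=(m_1,\dots,m_k)^{\rm T}$, the problem is

$$
\min\left\{\tfrac12\operatorname{tr}(LXX^{\rm T}):\ X\in\{0,1\}^{n\times k},\ Xu=u,\ X^{\rm T}u=m\right\}.
$$

There are two standard ways to relax the GPP to a semidefinite program (SDP). Wolkowicz and Zhao [16] use vector lifting, which gives a matrix variable of order $kn+1$. With nonnegativity constraints added, this is the improved Wolkowicz–Zhao relaxation $\mathrm{GPP_{ZWN}}$. Sotirov [14] uses matrix lifting and obtains

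$$
(\mathrm{GPP_{RS}})\qquad
\min\Big\{\tfrac12\operatorname{tr}(LY):\ \operatorname{diag}(Y)=u,\ \operatorname{tr}(JY)=\sum_i m_i^2,\ kY-J\succeq0,\ Y\ge0\Big\},
$$

where $J=uu^{\rm T}$. Here the matrix variable has order $n$ for every $k$. She proves that $\mathrm{GPP_{RS}}$ is equivalent to the Frieze–Jerrum relaxation [7] with a size constraint, and that it is dominated by $\mathrm{GPP_{ZWN}}$. Both relaxations can be tightened by cutting planes or by fixing vertices [4, 6, 15]. Our benchmark is $\mathrm{GPP_{ZWN}}$ itself.

In two cases the bound $\mathrm{GPP_{ZWN}}$ is known to be attainable with matrices of order $n$. For equal part sizes it coincides with $\mathrm{GPP_{RS}}$ [13, 14]; see also [5, 9]. For $k=2$, an equivalent relaxation of order $n$ is given in [15]. For the related problem of $k$-means clustering with given cluster sizes, there are relaxations with $k$ matrices of order $n+1$ [12] and with one matrix of order $n+k$ [10]. For general $m$, we know of no earlier relaxation of nearly linear order that is guaranteed to be close to $\mathrm{GPP_{ZWN}}$.

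### Main results and outline

We divide the $k$ parts into $r$ groups, and use vector lifting between the groups and matrix lifting inside each group. For a grouping $\mathcal I$ this gives a relaxation $\mathrm{GPP}_{\mathcal I}$. Its semidefinite blocks have total order at most $2rn$, and

$$
\mathrm{GPP_{RS}}\le \mathrm{GPP}_{\mathcal I}\le \mathrm{GPP_{ZWN}}.
$$

The name of a relaxation also stands for its optimal value, and the superscript "max" means that the objective is maximized instead. We measure errors against the range

$$
\Delta:=\mathrm{GPP^{max}_{ZWN}}-\mathrm{GPP_{ZWN}}.
$$

The range is at most the sum of the absolute edge weights. It does not change when the same constant is added to the weights of all pairs of vertices.

Section 2 describes $\mathrm{GPP_{ZWN}}$ and two operations on its feasible points. In Section 3 we define $\mathrm{GPP}_{\mathcal I}$. We show that blocks of order $n$ reproduce $\mathrm{GPP_{ZWN}}$ whenever there are at most two distinct part sizes. This covers both known cases, as well as balanced partitions when $k$ does not divide $n$. We also show that $\mathrm{GPP_{ZWN}}-\mathrm{GPP_{RS}}$ can be at least $(\sqrt n-2)\Delta$, even after the triangle and independent set inequalities of [14] are added to $\mathrm{GPP_{RS}}$.

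Section 4 contains the main result, Theorem 10. For every $m$ and every $0<\varepsilon\le1$ there is an explicit grouping with $r=O(\varepsilon^{-1}\log n)$ such that, for all real edge weights,

$$
0\le \mathrm{GPP_{ZWN}}-\mathrm{GPP}_{\mathcal I}\le\varepsilon\Delta .
$$

In Section 5 we treat maximization with nonnegative weights. There $O(\varepsilon^{-1}\log\varepsilon^{-1})$ groups match $\mathrm{GPP^{max}_{ZWN}}$ within a factor $1-\varepsilon$, so the order is linear in $n$. In Section 6 we prove that $\Omega(\varepsilon^{-1}\log n)$ groups can be necessary in Theorem 10, if the grouping is independent of the graph and each group consists of consecutive parts.

The treatment of equal parts follows the symmetry reductions in [5, 9, 13]. Grouping sizes geometrically is a standard device in approximation algorithms. For graph partitioning it appears in [1, 8], where the prescribed sizes may be exceeded. We must instead construct a feasible point of $\mathrm{GPP_{ZWN}}$ that meets the sizes exactly, and this is the main step of the proof.

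### Notation

We write $Y\succeq0$ if $Y$ is symmetric positive semidefinite. Inequalities $\le$ and absolute values of vectors and matrices are entrywise. The trace inner product is $\langle\cdot,\cdot\rangle$. The operator $\operatorname{diag}$ extracts the diagonal of a matrix, and $\operatorname{Diag}$ is its adjoint. For a symmetric matrix $W$ we put $\Lambda(W):=\operatorname{Diag}(Wu)-W$, so that

$$
z^{\rm T}\Lambda(W)z=\sum_{a<b}W_{ab}(z_a-z_b)^2 .
$$

The matrix $A$ has zero diagonal and $L=\Lambda(A)$. If $\operatorname{diag}(Y)=u$, then $\operatorname{tr}(LY)=\langle A,J-Y\rangle$.

We regard the parts as consisting of $n$ *positions*. The first $m_1$ positions form part 1, the next $m_2$ form part 2, and so on.

## 2 The vector lifting SDP relaxation

### 2.1 The improved Wolkowicz–Zhao relaxation

Let $M=(M_1,\dots,M_r)$ be positive integers with sum $n$. Let $\mathcal T(M)$ be the set of Gram matrices of vectors $v_0$ and $v_{at}$ ($a\in V$, $1\le t\le r$) that have nonnegative inner products and satisfy

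$$
\|v_0\|=1,\qquad \sum_t v_{at}=v_0,\qquad \sum_a v_{at}=M_tv_0,\qquad v_{as}^{\rm T}v_{at}=0\quad(s\ne t). \tag{1}
$$

For $T\in\mathcal T(M)$ we write $T^{(st)}:=(v_{as}^{\rm T}v_{bt})_{a,b\in V}$ and $x_t:=\operatorname{diag}(T^{(tt)})$. By (1) we have $(x_t)_a=v_0^{\rm T}v_{at}$ and

$$
\sum_t x_t=u,\qquad u^{\rm T}x_t=M_t,\qquad T^{(st)}u=M_tx_s,\qquad \sum_{s,t}T^{(st)}=J,\qquad T^{(tt)}_{ab}\le (x_t)_a. \tag{2}
$$

In particular, $T^{(tt)}$ is diagonal if $M_t=1$. The set $\mathcal T(M)$ is compact, convex and invariant under permutations of $V$.

The feasible set of $\mathrm{GPP_{ZWN}}$ is $\mathcal T(m)$; see [14, Theorem 3 and its proof]. Thus $\mathrm{GPP_{ZWN}}$ minimizes $\frac12\operatorname{tr}(LY)$ over

$$
\mathcal F:=\Big\{\sum_{i=1}^k T^{(ii)}:\ T\in\mathcal T(m)\Big\}.
$$

After elimination of the linear relations in (1), the semidefinite constraint in $\mathcal T(M)$ has order $(r-1)(n-1)+1$; see [16].

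### 2.2 Merging and splitting parts

A *grouping* is a partition $\mathcal I=\{I_1,\dots,I_r\}$ of $\{1,\dots,k\}$. It is *consecutive* if every $I_t$ is an interval. We set

$$
k_t:=|I_t|,\quad M_t:=\sum_{i\in I_t}m_i,\quad \ell_t:=\min_{i\in I_t}m_i,\quad h_t:=\max_{i\in I_t}m_i,\quad \pi_t:=\sum_{i\in I_t}\frac{m_i^2}{M_t^2}.
$$

Note that $\ell_t\le\pi_tM_t\le h_t$.

Given a point of $\mathcal T(m)$, adding the vectors $v_{ai}$ over $i\in I_t$ gives a point of $\mathcal T(M)$. We call this *merging*. The following lemma goes in the other direction.

**Lemma 1.** *Let $T\in\mathcal T(M)$. Put $C_t:=0$ if $k_t=1$. If $k_t\ge2$, let $C_t$ satisfy*

$$
C_t\succeq0,\qquad C_tu=0,\qquad \operatorname{diag}(C_t)=x_t,\qquad -\frac{\ell_t}{M_t-\ell_t}\,T^{(tt)}\le C_t\le T^{(tt)}. \tag{3}
$$

*Then some $\hat T\in\mathcal T(m)$ merges to $T$ and satisfies, for every $t$,*

$$
\sum_{i\in I_t}\hat T^{(ii)}=\pi_tT^{(tt)}+(1-\pi_t)C_t .
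$$

*Proof.* For $i\in I_t$ put $p_i:=m_i/M_t$, and let $p=(p_i)_{i\in I_t}$. The matrix $\operatorname{Diag}(p)-pp^{\rm T}$ is positive semidefinite with zero row sums. It is therefore the Gram matrix of vectors $b_i$ with sum zero. Likewise, $C_t$ is the Gram matrix of vectors $c_a$ with sum zero. Define

$$
\hat v_{ai}:=p_iv_{at}+b_i\otimes c_a .
$$

The tensor products for different groups are placed in mutually orthogonal spaces, all orthogonal to the original vectors. The two linear relations in (1) then hold for $m$, and the new vectors merge to the old ones.

For $i\in I_s$ and $j\in I_t$ we have

$$
\hat T^{(ij)}=\begin{cases}
p_ip_jT^{(st)}& \text{if } s\ne t,\\
p_ip_j\,(T^{(tt)}-C_t)& \text{if } s=t,\ i\ne j,\\
p_i^2T^{(tt)}+p_i(1-p_i)C_t& \text{if } i=j.
\end{cases}
$$

By (3) these blocks are nonnegative, and those with $i\neq j$ have zero diagonal. Summing the diagonal blocks gives the formula. □

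The choice $C_t=\Lambda(T^{(tt)})/(M_t-1)$ always satisfies (3). It corresponds to splitting a group uniformly at random. We denote the resulting matrix $\pi_tT^{(tt)}+(1-\pi_t)C_t$ by $R_t(T)$. It is linear in $T$, has diagonal $x_t$, and satisfies

$$
R_t(T)u=\pi_tM_tx_t,\qquad R_t(T)_{ab}=\theta_tT^{(tt)}_{ab}\quad(a\ne b). \tag{4}
$$

Here $\theta_t:=(\pi_tM_t-1)/(M_t-1)\ge0$ if $k_t\ge2$, and $\theta_t:=1$ otherwise. By Lemma 1,

$$
R(T):=\sum_tR_t(T)\in\mathcal F .
$$

**Remark 2.** The same construction splits any point of $\mathcal T(M)$ into $n$ single positions. Hence merging maps $\mathcal T(1,\dots,1)$ onto $\mathcal T(M)$. Apart from the row and column of $v_0$, the set $\mathcal T(1,\dots,1)$ is the feasible set of the quadratic assignment relaxation $\mathrm{GPP_{QAP}}$ of [17]; see [11, Lemma 6]. Therefore $\mathrm{GPP_{QAP}}=\mathrm{GPP_{ZWN}}$ for every $m$, and our comparisons apply to both. This equality was shown for equipartition in [13], for bisection in [14], and for the three-part minimum cut problem in [3].

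## 3 The new SDP relaxations

For a grouping $\mathcal I$ we let $Y_t$ represent $\sum_{i\in I_t}X_{:,i}X_{:,i}^{\rm T}$, where $X_{:,i}$ is the $i$th column of $X$. We define

$$
(\mathrm{GPP}_{\mathcal I})\qquad
\begin{array}{rll}
\min & \frac12\sum_t\operatorname{tr}(LY_t)\\[2pt]
\text{s.t.} & T\in\mathcal T(M),\\
& \operatorname{diag}(Y_t)=x_t,\quad \operatorname{tr}(JY_t)=\sum_{i\in I_t}m_i^2, & t=1,\dots,r,\\
& \ell_tx_t\le Y_tu\le h_tx_t, & t=1,\dots,r,\\
& k_tY_t-T^{(tt)}\succeq0,\quad 0\le Y_t\le T^{(tt)}, & t=1,\dots,r.
\end{array}
$$

This program has one semidefinite block of order $(r-1)(n-1)+1$, a further $r$ blocks of order $n$, and $O(r^2n^2)$ linear constraints.

Let $\mathcal K_{\mathcal I}$ be the set of sums $\sum_tY_t$ over all feasible points. It is compact, convex and invariant under permutations of $V$. Its elements satisfy $0\le Y\le J$.

**Proposition 3.** *For every grouping we have $\mathcal F\subseteq\mathcal K_{\mathcal I}$, and every $Y\in\mathcal K_{\mathcal I}$ is feasible for $\mathrm{GPP_{RS}}$. Hence $\mathrm{GPP_{RS}}\le\mathrm{GPP}_{\mathcal I}\le\mathrm{GPP_{ZWN}}$.*

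*Proof.* Let $\hat T\in\mathcal T(m)$, with vectors $\hat v_{ai}$, merge to $T$. Put $Y_t:=\sum_{i\in I_t}\hat T^{(ii)}$. The linear constraints follow from (2) and nonnegativity. For $z\in\mathbb R^n$ and $w_i:=\sum_az_a\hat v_{ai}$ we have

$$
z^{\rm T}T^{(tt)}z=\Big\|\sum_{i\in I_t}w_i\Big\|^2\le k_t\sum_{i\in I_t}\|w_i\|^2=k_t\,z^{\rm T}Y_tz .
$$

This proves the inclusion.

Now take any feasible point of $\mathrm{GPP}_{\mathcal I}$. The sum $Y=\sum_tY_t$ satisfies the linear constraints of $\mathrm{GPP_{RS}}$. With $w_t:=\sum_az_av_{at}$, the Cauchy–Schwarz inequality gives

$$
z^{\rm T}Jz=\Big\|\sum_tw_t\Big\|^2\le k\sum_t\frac{\|w_t\|^2}{k_t}\le k\,z^{\rm T}Yz .
$$

Thus $kY-J\succeq0$. □

The first half of the proof also shows that $Y_t=R_t(T)$ is a feasible choice for every $T\in\mathcal T(M)$.

**Theorem 4.** *If $\ell_t=h_t$ for all $t$, then $\mathcal K_{\mathcal I}=\mathcal F$. In particular, if the parts have at most two distinct sizes, then $\mathrm{GPP_{ZWN}}$ is equivalent to an SDP with at most three semidefinite blocks, each of order at most $n$.*

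*Proof.* Take a feasible point of $\mathrm{GPP}_{\mathcal I}$. If $k_t=1$, then $Y_t-T^{(tt)}$ is positive semidefinite with zero diagonal, so $Y_t=T^{(tt)}$.

If $k_t\ge2$, put $C_t:=(k_tY_t-T^{(tt)})/(k_t-1)$. Since $M_t=k_t\ell_t$ and $Y_tu=\ell_tx_t$, this matrix satisfies (3). As $\pi_t=1/k_t$, we have $\pi_tT^{(tt)}+(1-\pi_t)C_t=Y_t$. Lemma 1 gives $\sum_tY_t\in\mathcal F$. □

Two groups can already give a much better bound than $\mathrm{GPP_{RS}}$.

**Example 5.** Let $s\ge4$ be even, $n=s(s-1)$ and $m=(s,1,\dots,1)^{\rm T}$. Let $G$ be a perfect matching with unit weights.

The matrix $Y=I+A$ represents a partition into $n/2\le k$ parts, and $\operatorname{tr}(JY)=2n=\sum_im_i^2$. So $Y$ is feasible for $\mathrm{GPP_{RS}}$. It also satisfies every inequality that is valid for all partitions into at most $k$ parts, including the triangle and independent set inequalities. Even with these, the bound $\mathrm{GPP_{RS}}$ is $0$.

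For $Y\in\mathcal F$ and $a\ne b$, (2) gives $Y_{ab}=T^{(11)}_{ab}\le\frac12((x_1)_a+(x_1)_b)$. Hence $\mathrm{GPP_{ZWN}}$ equals the optimum $(n-s)/2$. By Theorem 4, so does our relaxation with two groups. Since $\Delta\le s/2$, the gap of $\mathrm{GPP_{RS}}$ is at least $(s-2)\Delta\ge(\sqrt n-2)\Delta$.

## 4 Parts of arbitrary sizes

There can be about $\sqrt{2n}$ distinct part sizes, so Theorem 4 alone leads to order $\Theta(n^{3/2})$ in the worst case. We now allow unequal sizes within a group.

### 4.1 Fine groupings

Let $s_j$ be the size of the part that contains position $j$, so that $s_1\ge\dots\ge s_n$. Put

$$
m^*:=s_{\lceil n/2\rceil},\qquad \kappa_i:=\min\{m_i,\ |m_i-m^*|\}.
$$

We call a grouping *$\delta$-fine* if $h_t-\ell_t\le\delta\kappa_i$ for all $t$ and all $i\in I_t$. The distance to the median $m^*$ is included because we measure errors against $\Delta$ and not against the total weight.

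**Lemma 6.** *For every $\delta>0$ there is a consecutive $\delta$-fine grouping with at most $4+3\log_{1+\delta}m_1$ groups.*

*Proof.* The parts of size $m^*$ form one group. The other parts lie in one of the ranges

$$
m_i>m^*,\qquad m^*/2<m_i<m^*,\qquad m_i\le m^*/2 .
$$

On these ranges $\kappa_i$ equals $m_i-m^*$, $m^*-m_i$ and $m_i$, respectively, and $1\le\kappa_i\le m_1$. Within each range, group the parts by the value of $\lfloor\log_{1+\delta}\kappa_i\rfloor$. □

### 4.2 A random permutation of the vertices

In this subsection $n\ge200$. The space of symmetric matrices with zero diagonal is the orthogonal sum of

$$
\mathcal W_0=\mathbb R(J-I),\qquad
\mathcal W_1=\{\varphi u^{\rm T}+u\varphi^{\rm T}-2\operatorname{Diag}(\varphi):\ u^{\rm T}\varphi=0\},
$$

and the subspace $\mathcal W_2$ of those with zero row sums. The dimensions are $1$, $n-1$ and $n(n-3)/2$. This is the classical eigenspace decomposition of the Johnson scheme on pairs; see [2] for its use in quadratic assignment.

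Let $q=\lfloor n/2\rfloor$ and $\bar q=n-q$. Choose a uniformly random set $\Phi$ of $q$ vertices. Let $\sigma$ fix $\Phi$ pointwise and permute $V\setminus\Phi$ uniformly at random. Define

$$
\mathcal N(W)_{ab}:=\mathbb E\,W_{\sigma(a)\sigma(b)} .
$$

The operator $\mathcal N$ is self-adjoint, because $\sigma$ and $\sigma^{-1}$ have the same distribution. It maps $\mathcal K_{\mathcal I}$ into itself.

**Lemma 7.** *(i) Let $T\in\mathcal T(M)$ and $\xi:=x_t+\frac{M_t}{2n-2}u$. Then, for $a\ne b$,*

$$
\mathcal N(T^{(tt)})_{ab}\ge\frac{M_t-1}{5n}\,(\xi_a+\xi_b).
$$

*(ii) The operator $\mathcal N$ acts on $\mathcal W_0,\mathcal W_1,\mathcal W_2$ as multiplication by $1,\lambda_1,\lambda_2$, where $\lambda_1\ge0.5$ and $0\le\lambda_2\le0.26$.*

*Proof.* (i) For each $c\ne a$,

$$
\Pr[a\in\Phi,\ b\notin\Phi,\ \sigma(b)=c]\ge\frac{q(\bar q-1)}{n(n-1)(n-2)}\ge\frac1{5n}.
$$

The same holds with $a$ and $b$ exchanged. For all $c\ne d$,

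$$
\Pr[a,b\notin\Phi,\ \sigma(a)=c,\ \sigma(b)=d]\ge\frac{(\bar q-2)(\bar q-3)}{n(n-1)(n-2)(n-3)}\ge\frac1{5n(n-1)}.
$$

All these events are disjoint. By (2), the off-diagonal entries in row $a$ of $T^{(tt)}$ sum to $(M_t-1)(x_t)_a$, and all off-diagonal entries sum to $M_t(M_t-1)$. Adding the three contributions proves (i).

(ii) The claim for $\mathcal W_0$ is clear. We have $\Pr[\sigma(a)=a]=(q+1)/n$, and all other images of $a$ are equally likely. This gives $\lambda_1=q/(n-1)$.

The probability that $\sigma$ maps $\{a,b\}$ to $\{c,d\}$ depends only on the size of their intersection. So, for symmetric $W$ with zero diagonal, $\mathcal N(W)_{ab}$ is a fixed linear combination of $W_{ab}$, $(Wu)_a+(Wu)_b$ and $u^{\rm T}Wu$. Thus $\mathcal N$ is a scalar $\lambda_2$ on $\mathcal W_2$.

The trace of $\mathcal N$ on $\mathcal W_0\oplus\mathcal W_1\oplus\mathcal W_2$ is the expected number of unordered pairs fixed by $\sigma$, which is $\binom q2+q+1$. Hence $\lambda_2=q(q-1)/(n(n-3))$, and the bounds follow. □

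Write $A=A_0+A_1+A_2$ with $A_i\in\mathcal W_i$. Let $\rho$, $\rho_1$ and $\rho_2$ be the ranges (maximum minus minimum) of $\langle A,\cdot\rangle$, $\langle A_1,\cdot\rangle$ and $\langle A_2,\cdot\rangle$ on $\mathcal K_{\mathcal I}$. The function $\langle A_0,\cdot\rangle$ is constant on this set.

**Lemma 8.** *Let $\mathcal I$ be $\delta$-fine and $T\in\mathcal T(M)$.*

*(i) We have $\rho_1\le6\rho$ and $\rho_2\le7\rho$.*

*(ii) If $0\le c_t\le c$ for all $t$, then $\big|\langle A_2,\sum_tc_t\theta_tT^{(tt)}\rangle\big|\le2c\rho_2$.*

*(iii) Let $Z$ be symmetric with zero diagonal, $u^{\rm T}Zu=0$ and $|Zu|\le\sum_t(h_t-\ell_t)x_t$. Then $|\langle A_1,Z\rangle|\le2\delta\rho_1$.*

*Proof.* (i) Let $Y,\bar Y\in\mathcal K_{\mathcal I}$ and $d_i:=\langle A_i,Y-\bar Y\rangle$. Then $|d_1+d_2|\le\rho$. Applying $\mathcal N$ to both points gives $|\lambda_1d_1+\lambda_2d_2|\le\rho$. Hence

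$$
|d_1|\le\frac{1+\lambda_2}{\lambda_1-\lambda_2}\,\rho\le6\rho,\qquad |d_2|\le7\rho .
$$

(ii) The average of $Y\in\mathcal K_{\mathcal I}$ over all permutations of $V$ lies in $\mathcal K_{\mathcal I}$ and is orthogonal to $A_2$. Therefore

$$
|\langle A_2,Y\rangle|\le\rho_2\qquad\text{for all } Y\in\mathcal K_{\mathcal I}. \tag{5}
$$

By convexity and scaling, it suffices to show that $\big|\langle A_2,\sum_{t\in S}\theta_tT^{(tt)}\rangle\big|\le2\rho_2$ for every nonempty $S\subseteq\{1,\dots,r\}$. If $S$ contains all indices, apply (5) to $R(T)$.

Otherwise put

$$
U:=\sum_{s,t\in S}T^{(st)},\qquad U':=\sum_{s,t\notin S}T^{(st)},\qquad y:=\sum_{t\in S}x_t .
$$

By (1), $U'=J-yu^{\rm T}-uy^{\rm T}+U$, so $\langle A_2,U'\rangle=\langle A_2,U\rangle$.

Merge the groups outside $S$ into a single group, and then split all groups uniformly into their parts. By (4), this gives a point of $\mathcal F$ that agrees off the diagonal with $\sum_{t\in S}\theta_tT^{(tt)}+\theta'U'$, where $\theta'\ge0$. If we also merge the groups in $S$ before splitting, we get a point of $\mathcal F$ that agrees off the diagonal with $\theta''U+\theta'U'$, where $\theta''\ge0$.

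Applying (5) to the second point gives

$$
|\langle A_2,\theta'U'\rangle|\le|\langle A_2,\theta''U+\theta'U'\rangle|\le\rho_2 .
$$

Applying (5) to the first point now proves the claim.

(iii) Write $A_1=\varphi u^{\rm T}+u\varphi^{\rm T}-2\operatorname{Diag}(\varphi)$, and number the vertices so that $\varphi_1\ge\dots\ge\varphi_n$. Put

$$
\varphi^*:=\varphi_{\lceil n/2\rceil},\qquad \alpha_a:=|\varphi_a-\varphi_{n+1-a}|,\qquad \alpha'_j:=|s_j-s_{n+1-j}| .
$$

Then $|\varphi_a-\varphi^*|\le\alpha_a$ and $|s_j-m^*|\le\alpha_j'$. Both $\alpha$ and $\alpha'$ are nondecreasing functions of the distance from the index to $(n+1)/2$.

If $Y=XX^{\rm T}$ comes from a partition, then $\langle A_1,Y\rangle=2\varphi^{\rm T}Yu$. The vector $Yu$ can be any rearrangement of $(s_j)$. Comparing the decreasing and increasing arrangements gives

$$
\rho_1\ge2\sum_a\varphi_a(s_a-s_{n+1-a})=\sum_a\alpha_a\alpha'_a .
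$$

For a position $j$ whose part belongs to $I_t$, put $P_{aj}:=(x_t)_a/M_t$. By (2), the matrix $P$ is doubly stochastic. Using $u^{\rm T}Zu=0$ and $\delta$-fineness, we obtain

$$
|\langle A_1,Z\rangle|=2\,|(\varphi-\varphi^*u)^{\rm T}Zu|\le2\delta\sum_{a,j}P_{aj}\alpha_a\alpha'_j\le2\delta\sum_a\alpha_a\alpha'_a\le 2\delta\rho_1 .
$$

The second inequality follows from Birkhoff's theorem and the rearrangement inequality. □

### 4.3 Restoring the part sizes

In this subsection $n\ge200$, $0<\delta\le1/100$, and $\mathcal I$ is $\delta$-fine. Fix a feasible point $(T,Y_1,\dots,Y_r)$ of $\mathrm{GPP}_{\mathcal I}$.

The matrices $C_t$ from the proof of Theorem 4 may now have nonzero row sums, and correcting them may violate the other conditions in (3). To make room for the correction, we first perturb $T$. Let $\tilde T\in\mathcal T(M)$ be the expectation of $T$ with its vertices permuted by $\sigma$, so that $\tilde T^{(tt)}=\mathcal N(T^{(tt)})$. Set

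$$
\eta:=6\delta,\qquad \beta:=1-8\delta,\qquad T':=(1-\eta)T+\eta\tilde T\in\mathcal T(M).
$$

For each $t$ with $k_t\ge2$ define

$$
C_t:=\frac{k_tY_t-T^{(tt)}}{k_t-1},\qquad
g_t:=\frac1{n-2}\Big(C_tu-\frac{u^{\rm T}C_tu}{2n-2}\,u\Big),\qquad
\Gamma_t:=g_tu^{\rm T}+ug_t^{\rm T}-2\operatorname{Diag}(g_t).
$$

The matrix $\Gamma_t$ has zero diagonal, and $\Gamma_tu=(n-2)g_t+(u^{\rm T}g_t)u=C_tu$.

**Lemma 9.** *For $k_t\ge2$, the matrix*

$$
C'_t:=\beta\,(C_t-\Gamma_t)+\frac{\Lambda\big(T'^{(tt)}-\beta T^{(tt)}\big)}{M_t-1}
$$

*satisfies (3) with respect to $T'$.*

*Proof.* We drop the index $t$ in this proof, so $k$, $M$, $\ell$ and $h$ refer to the group. We write $W,\tilde W,W'$ for $T^{(tt)},\tilde T^{(tt)},T'^{(tt)}$.

By construction and (2), $C'u=0$ and $\operatorname{diag}(C')=\operatorname{diag}(W')$. The constraints of $\mathrm{GPP}_{\mathcal I}$ and the choice of $\beta$ give

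$$
C\succeq0,\qquad -\frac{W}{k-1}\le C\le W,\qquad W'-\beta W\ge\eta\tilde W\ge0. \tag{6}
$$

*Size of the correction.* We have $h+(k-1)\ell\le M\le\ell+(k-1)h$ and $\ell x\le Yu\le hx$. Therefore

$$
|Cu|=\frac{|kYu-Mx|}{k-1}\le(h-\ell)x,\qquad |g|\le\frac{h-\ell}{n-2}\,\xi,
$$

with $\xi$ as in Lemma 7. If $h=\ell$, then $g=0$. Otherwise $1\le h-\ell\le\delta\ell$, so $\ell\ge1/\delta\ge100$. In both cases $|g|\le\eta(\ell-1)\xi/(5n)$. Using $2\ell\le n$ and Lemma 7(i), we get

$$
2|g|\le\frac\eta5\,\xi,\qquad |\Gamma_{ab}|\le\eta\,\frac{\ell-1}{M-1}\,\tilde W_{ab}\quad(a\ne b). \tag{7}
$$

*Semidefiniteness.* Since $C'u=0$, it suffices to consider vectors $z$ with $u^{\rm T}z=0$. For such $z$,

$$
z^{\rm T}\Gamma z=-2\sum_ag_az_a^2,\qquad \sum_b(z_a-z_b)^2\ge nz_a^2 .
$$

By (6), Lemma 7(i) and (7),

$$
z^{\rm T}C'z\ge-2\sum_a|g_a|z_a^2+\frac{\eta}{5n}\sum_{a<b}(\xi_a+\xi_b)(z_a-z_b)^2
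\ge\sum_a\Big(\frac\eta5\xi_a-2|g_a|\Big)z_a^2\ge0 .
$$

*Entrywise bounds.* These are trivial on the diagonal, so let $a\ne b$. By (6) and (7),

$$
C'_{ab}\le\beta W_{ab}+\eta\tilde W_{ab}\le W'_{ab}.
$$

For the lower bound put

$$
\gamma:=\frac{\ell}{M-\ell}-\frac1{M-1}=\frac{M(\ell-1)}{(M-\ell)(M-1)},\qquad
\gamma_0:=\frac1{k-1}-\frac1{M-1}=\frac{M-k}{(k-1)(M-1)} .
$$

By (6),

$$
C'_{ab}+\frac{\ell}{M-\ell}W'_{ab}\ge\big((1-\eta)\gamma-\beta\gamma_0\big)W_{ab}+\big(\eta\gamma\tilde W_{ab}-|\Gamma_{ab}|\big).
$$

The second term is nonnegative by (7), because $\gamma\ge(\ell-1)/(M-1)$.

For the first term, note that $\gamma=\gamma_0$ if $h=\ell$. If $h>\ell$, then $M-\ell\le(k-1)h$ gives

$$
\gamma\ge\frac{\ell-1}{h}\,\gamma_0\ge\frac{1-\delta}{1+\delta}\,\gamma_0\ge(1-2\delta)\gamma_0 .
$$

Since $(1-\eta)(1-2\delta)\ge\beta$, the first term is nonnegative in both cases. □

### 4.4 Comparison with the vector lifting bound

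**Theorem 10.** *Let $0<\delta\le1/100$ and let $\mathcal I$ be $\delta$-fine. Then, for all real edge weights,*

$$
0\le\mathrm{GPP_{ZWN}}-\mathrm{GPP}_{\mathcal I}\le40\,\delta\,\Delta,\qquad
0\le\mathrm{GPP}^{\max}_{\mathcal I}-\mathrm{GPP^{max}_{ZWN}}\le40\,\delta\,\Delta .
$$

*Consequently, for every $m$ and every $0<\varepsilon\le1$ there is a consecutive grouping, independent of the graph, for which both gaps are at most $\varepsilon\Delta$. It has $O(\varepsilon^{-1}\log(2m_1))$ groups, so the semidefinite blocks have total order $O(\varepsilon^{-1}n\log n)$.*

*Proof.* If $\ell_t=h_t$ for all $t$, then Theorem 4 applies. Otherwise some group contains two parts of size at least $1/\delta$, and so $n\ge200$.

Let $Y=\sum_tY_t\in\mathcal K_{\mathcal I}$ come from a feasible point $(T,Y_1,\dots,Y_r)$. Define $T'$ and $C_t'$ as in Section 4.3, with $C'_t:=0$ if $k_t=1$. By Lemmas 1 and 9,

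$$
Y':=\sum_tY'_t\in\mathcal F,\qquad\text{where } Y'_t:=\pi_tT'^{(tt)}+(1-\pi_t)C'_t .
$$

We will prove that

$$
|\langle A,Y'-Y\rangle|\le21\,\delta\rho. \tag{8}
$$

Put $D_t:=Y_t-R_t(T)$ and

$$
Y^*:=R(T')+\beta\sum_tD_t=(1-8\delta)Y+2\delta R(T)+6\delta R(\tilde T).
$$

This is a convex combination of points of $\mathcal K_{\mathcal I}$, so

$$
|\langle A,Y^*-Y\rangle|\le8\delta\rho. \tag{9}
$$

It remains to bound $\langle A,Z\rangle$ for $Z:=Y'-Y^*$, which has zero diagonal.

*The components $A_0$ and $A_1$.* Since $C_t'u=0$, we have $Y'_tu=R_t(T')u$. By (4),

$$
Zu=-\beta\sum_t\big(Y_tu-\pi_tM_tx_t\big).
$$

The constraints on $Y_t$ now give $u^{\rm T}Zu=0$ and $|Zu|\le\sum_t(h_t-\ell_t)x_t$. Hence $\langle A_0,Z\rangle=0$, and Lemma 8(i) and (iii) give

$$
|\langle A_1,Z\rangle|\le12\,\delta\rho. \tag{10}
$$

*The component $A_2$.* Groups with $k_t=1$ contribute nothing to $Z$. Let $k_t\ge2$ and $\bar C_t:=\Lambda(T^{(tt)})/(M_t-1)$. The definitions give

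$$
\begin{aligned}
Y'_t&=R_t(T')+\beta(1-\pi_t)\,(C_t-\bar C_t-\Gamma_t),\\
D_t&=\Big(1-\frac1{k_t}\Big)(C_t-\bar C_t)-\Big(\pi_t-\frac1{k_t}\Big)(T^{(tt)}-\bar C_t).
\end{aligned}
$$

Set $\nu_t=\omega_t=0$ if $h_t=\ell_t$. Otherwise set

$$
\nu_t:=\frac{k_t\pi_t-1}{k_t-1},\qquad \omega_t:=\frac{(k_t\pi_t-1)\,M_t/k_t}{\pi_tM_t-1}.
$$

Then $1-\pi_t=(1-\nu_t)(1-1/k_t)$. Moreover, $(\pi_t-1/k_t)(T^{(tt)}-\bar C_t)$ agrees with $\omega_t\theta_tT^{(tt)}$ off the diagonal. Eliminating $C_t-\bar C_t$ and using $\langle A_2,\Gamma_t\rangle=0$, we obtain

$$
\langle A_2,Z\rangle=-\beta\Big\langle A_2,\sum_t\nu_tD_t\Big\rangle+\beta\Big\langle A_2,\sum_t(1-\nu_t)\,\omega_t\theta_tT^{(tt)}\Big\rangle .
$$

The number $k_t\pi_t-1$ is the variance of the sizes in $I_t$ divided by their squared mean. Thus

$$
0\le k_t\pi_t-1\le\frac{(h_t-\ell_t)^2}{4\ell_t^2}\le\frac{\delta^2}4 .
$$

If $h_t>\ell_t$, then also $\pi_tM_t\ge M_t/k_t\ge2$. Hence $0\le\nu_t\le\delta^2/4$ and $0\le\omega_t\le\delta^2/2$.

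For fixed $T$, the constraints on different $Y_t$ are separate and convex. So $R(T)+\sum_tc_tD_t\in\mathcal K_{\mathcal I}$ for all $c_t\in[0,1]$. The first inner product above is therefore at most $\delta^2\rho_2/4$ in absolute value. By Lemma 8(ii), the second is at most $\delta^2\rho_2$ in absolute value. Thus

$$
|\langle A_2,Z\rangle|\le\tfrac{35}4\,\delta^2\rho\le\delta\rho .
$$

Together with (9) and (10), this proves (8).

The range of $\langle A,\cdot\rangle$ on $\mathcal F$ is $2\Delta$. Applying (8) to a maximizer and a minimizer on $\mathcal K_{\mathcal I}$ gives $\rho\le2\Delta+42\delta\rho$, so $\rho\le2\Delta/0.58$. By (8) again, each of the two gaps is at most $\frac{21}2\delta\rho\le40\delta\Delta$. They are nonnegative by Proposition 3.

For the last assertion, take $\delta=\varepsilon/100$ in Lemma 6. □

The matrix $Y'$ in this proof does not depend on $A$. Taking $G$ to be a single edge in (8) shows that $|Y'-Y|\le21\delta J$. So the projected feasible sets are also close entrywise.

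## 5 The maximum $k$-partition problem

For maximization with nonnegative weights, a bounded number of groups gives a multiplicative guarantee.

**Theorem 11.** *Let $q\ge2$ be an integer and $r=\min\{k,\ q+\lceil q\ln q\rceil\}$. Let $\mathcal I$ consist of the groups $\{1\},\dots,\{r-1\},\{r,\dots,k\}$. If $A\ge0$, then*

$$
\Big(1-\frac1q\Big)\mathrm{GPP}^{\max}_{\mathcal I}\le\mathrm{GPP^{max}_{ZWN}}\le\mathrm{GPP}^{\max}_{\mathcal I}.
$$

*Proof.* By Proposition 3 and Theorem 4, we only need to prove the first inequality when $r<k$. Call a pair of distinct positions *free* unless both lie in the same part $i$ with $i<r$. We construct a random permutation $\tau$ of the positions that maps each free pair into a common part with probability at most $1/q$. Put $N_j:=m_j+\dots+m_k$.

Suppose first that $m_j\le N_j/q$ for some $j\le r$. Let $\tau$ permute the positions of the parts $j,\dots,k$ uniformly and fix the others. Two of the permuted positions end in a common part with probability at most $(m_j-1)/(N_j-1)\le1/q$. All other free pairs are always separated.

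Suppose now that $m_j>N_j/q$ for all $j\le r$. Then

$$
N_r\le(1-1/q)^{r-q}N_q\le N_q/q<m_q .
$$

Call the positions of the parts $r,\dots,k$ the *tail*. Each tail position independently chooses one of the parts $1,\dots,q$ uniformly. It is then swapped with a position of that part, these positions being drawn uniformly without repetition. This is possible because $N_r<m_q$. A given position outside the tail is swapped with probability at most $N_r/(qm_q)\le1/q$. There are three kinds of free pairs.

- Two tail positions end in a common part with probability $1/q$.
- A tail position and a position of a part $i<r$ do so only if the former chooses $i$.
- Positions of two different parts outside the tail do so only if both are swapped.

Each probability is at most $1/q$, as required.

Now let $(T,Y_1,\dots,Y_r)$ be feasible and $Y=\sum_tY_t$. As in Remark 2, split $T$ into a point $\hat T\in\mathcal T(1,\dots,1)$ indexed by positions. Merge the positions $j$ according to the part containing $\tau(j)$, and average over $\tau$. This gives $Y'\in\mathcal F$ with

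$$
J-Y'=\sum_{j,j'}\Pr[\tau(j),\tau(j')\text{ lie in different parts}]\;\hat T^{(jj')} .
$$

The blocks $\hat T^{(jj)}$ are diagonal, and $Y_t=T^{(tt)}$ for $t<r$. Hence, for $a\ne b$,

$$
1-Y'_{ab}\ge\Big(1-\frac1q\Big)\Big(1-\sum_{t<r}T^{(tt)}_{ab}\Big)\ge\Big(1-\frac1q\Big)(1-Y_{ab}).
$$

Multiplying by $A_{ab}\ge0$ and summing completes the proof. □

For $0<\varepsilon\le1/2$ and $q=\lceil1/\varepsilon\rceil$, the semidefinite blocks have total order $O(n\varepsilon^{-1}\log\varepsilon^{-1})$.

## 6 A lower bound on the number of groups

We return to minimization. We write $w(E)$ for the total edge weight, so that $\Delta\le w(E)$ when $A\ge0$.

**Theorem 12.** *For all positive integers $B$ and $d$ there is a size vector $m$ with $n\le80B^24^d$ and the following property. For every consecutive grouping $\mathcal I$ with at most $Bd/2$ groups, there is a graph with nonnegative weights such that*

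$$
\mathrm{GPP}_{\mathcal I}=0\qquad\text{and}\qquad\mathrm{GPP_{ZWN}}\ge\frac{w(E)}{320B}>0 .
$$

*Proof.* For each *level* $j=1,\dots,d$ put $g_j:=2^{d-j}$, $K_j:=4^j$ and $H_j:=8Bg_j$. Level $j$ consists of $B$ *bundles* of parts, one for each $c=4g_j(B+b)$ with $0\le b<B$. The bundle has

- $K_j$ parts of size $c$,
- $3K_j$ parts of size $c+2g_j$,
- $K_j$ parts of size $c+3g_j$.

The sizes of level $j$ lie in $[H_j/2,H_j)$, and different bundles occupy disjoint intervals of sizes. Level $j$ has at most $5BK_jH_j$ positions, and $K_jH_j$ doubles with $j$. So the levels $1,\dots,j$ have at most $10BK_jH_j$ positions together. For $j=d$ this gives $n\le80B^24^d$.

Fewer than $Bd/2$ bundles meet more than one group. Hence there is a level $j$ in which at least $B/2$ bundles each lie inside a single group. Call these bundles of level $j$ *good*, and write $g,K,H$ for $g_j,K_j,H_j$.

The multisets

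$$
\{c,\ c+2g,\ c+2g,\ c+2g\}\qquad\text{and}\qquad\{c+g,\ c+g,\ c+g,\ c+3g\}
$$

have the same cardinality, the same sum and the same sum of squares. In each good bundle, replace $K$ copies of the first multiset by $K$ copies of the second. The new sizes remain between $\ell_t$ and $h_t$ for the group concerned. Therefore a partition of $V$ with the modified sizes defines a feasible point of $\mathrm{GPP}_{\mathcal I}$.

Fix such a partition. Turn each of its parts in the levels $1,\dots,j$ into a clique, with edge weights $1/(s-1)$ if the part has size $s$. Leave all other vertices isolated. Then $\mathrm{GPP}_{\mathcal I}=0$ and $w(E)\le5BKH$.

Now let $T\in\mathcal T(m)$ and $Y=\sum_iT^{(ii)}$. Let $a$ lie in a clique of size $c_a$. By (2), the sum of $T^{(ii)}_{ab}$ over the neighbours $b$ of $a$ is at most $(\min\{m_i,c_a\}-1)(x_i)_a$. With $z_+:=\max\{z,0\}$, it follows that

$$
\sum_bA_{ab}(1-Y_{ab})\ge\sum_i(x_i)_a\Big(1-\frac{m_i}{c_a}\Big)_+\ge\frac1H\sum_i(x_i)_a\big(\min\{c_a,H\}-m_i\big)_+. \tag{11}
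$$

Consider a good bundle with largest size $\bar c=c+3g$. If $m_i<\bar c\le c_a$, then the interval $[m_i,\min\{c_a,H\}]$ contains $[\bar c-g,\bar c]$. These intervals of length $g$ are disjoint for different bundles. Moreover, by (2),

$$
\sum_{a:\,c_a\ge\bar c}\ \sum_{i:\,m_i<\bar c}(x_i)_a\ \ge\ |\{a:c_a\ge\bar c\}|-\sum_{i:\,m_i\ge\bar c}m_i\ =\ K\bar c\ \ge\ \frac{KH}2 .
$$

Summing (11) over all clique vertices gives

$$
\frac12\langle A,J-Y\rangle\ge\frac12\cdot\frac gH\cdot\frac B2\cdot\frac{KH}2=\frac{KH}{64}\ge\frac{w(E)}{320B}.
$$

This holds for every $Y\in\mathcal F$, which proves the theorem. □

For $\varepsilon\le1/400$, take $B=\lfloor1/(400\varepsilon)\rfloor$ and any positive integer $d\ge\log_2B$. Then $\log n=O(d)$ and $1/(320B)>\varepsilon$. So a consecutive grouping with gap at most $\varepsilon\Delta$ on all graphs needs $\Omega(\varepsilon^{-1}\log n)$ groups for these sizes. This matches Theorem 10.

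## 7 Conclusion

The relaxation of [14] has a size independent of $k$, but it can give the trivial bound on instances where vector lifting is exact. Combining the two liftings removes this loss, up to a fraction $\varepsilon$ of the range, with matrices of total order $O(\varepsilon^{-1}n\log n)$ for every $k$. Linear order suffices for an exact reformulation when there are at most two distinct sizes. For fixed $\varepsilon$, it also suffices for a factor $1-\varepsilon$ in maximization with nonnegative weights.

These guarantees compare relaxations with each other and do not bound the integrality gap of $\mathrm{GPP_{ZWN}}$. The constants are not optimized, and we have not carried out numerical experiments. Theorem 12 concerns only our family of relaxations. We leave open whether a different construction achieves the guarantee of Theorem 10 with order linear in $n$.
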